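# Carrier size and the Lovász bound on recovering quantum information after erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilities of perfectly recovering encoded quantum information from sets of carriers obey no-cloning constraints, which confine them to a Lovász theta body. How large must the carriers be to reach its boundary? We prove that, for any family of carrier sets, almost every boundary point that saturates no partition constraint is unrealizable with finite-dimensional carriers. Coming within a factor $1-\varepsilon$ of such a point takes $\Omega(\log\log(1/\varepsilon))$ qubits in some carrier. For the pentagon family on five carriers this is optimal. Every point of its theta body can be approached with $O(\log\log(1/\varepsilon))$ qubits per carrier, with a constant depending on the point and the encoded dimension, and is realized exactly with infinite-dimensional carriers. It follows that the set of recovery probabilities realizable with $n$ finite-dimensional carriers is closed if and only if $n\le4$.

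---

*Introduction*. No-cloning limits how well quantum information can be protected against erasure. Alhejji, Lordi, Baraskar, Shlosberg and Knill [1] studied these limits one carrier set at a time. Consider a code that encodes a system of dimension $K>1$ into $n$ finite-dimensional carriers. It *realizes* a tuple $q=(q_S)$ if, for each $S\subseteq[n]$, some quantum operation on $S$ succeeds with probability $q_S$ and then returns the encoded system perfectly. The realizable tuples form a convex, downward closed set $\mathcal Q_n$.

For $n\le4$, Ref. [1] shows that $\mathcal Q_n$ is the polytope cut out by the *partition constraints*: the probabilities of pairwise disjoint sets sum to at most one. For every $n$, it shows that the probabilities of a family of sets sum to at most the Lovász number [2] of the family's disjointness graph. This bound yields Hastings' erasure-simulation conjecture [3], which Ahmed and Smith proved independently [4]. The optimal fidelity under independent erasures has since been determined as well [5].

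Three questions are left open in Ref. [1]. Is $\mathcal Q_n$ closed? Are there constraints beyond no-cloning? Can the bound $\sqrt5$ for the pentagon family be saturated? We answer them by studying the size of the carriers. Wherever the Lovász constraints improve on the partition constraints, finite-dimensional codes almost never saturate them. For the pentagon, we determine up to a constant factor how many qubits it takes to approach almost any such point. The value $\sqrt5$ is one of the exceptions and is attained.

The closest earlier result is due to Folkertsma, Grinko, Muuss and Speelman [6], who showed that almost no two-qubit unitary has an exact finite-dimensional non-local implementation. We borrow their strategy: show that smooth families of exact solutions are rigid, then apply real algebraic geometry. Here rigidity comes from an inequality that ties the velocity of a family of codes to its slack in a Lovász constraint. Our quantitative argument is in the spirit of Yomdin's bounds on near-critical values [7]. For Bell correlations, non-closure and the need for infinite dimension were established in Refs. [8, 9]. Our codes are built from the Temperley–Lieb representation attached to a graph [10] and from Shearer's caterpillar graphs [11].

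*The theta body and carrier size*. Let $\mathcal F$ be a family of $N$ nonempty subsets of $[n]$. A *certificate* consists of unit vectors $c$ and $z_S$, $S\in\mathcal F$, in $\mathbb R^{N+1}$ such that $z_S\perp z_T$ whenever $S\ne T$ intersect. Put $c_S:=\langle c,z_S\rangle$. The theta body $\Theta(\mathcal F)$ is the set of nonnegative tuples that satisfy
$$\sum_{S\in\mathcal F}c_S^2\,q_S\le1 \tag{1}$$
for every certificate. The maximum of $\sum_Sq_S$ over $\Theta(\mathcal F)$ is the Lovász number of the disjointness graph [12]. Partition constraints are the special case in which $z_S=c$ on a subfamily of disjoint sets and the other $z_S$ are orthogonal to $c$.

For $a\in(0,\infty)^{\mathcal F}$, let $\hat a$ be the largest multiple of $a$ in $\Theta(\mathcal F)$. Encoding channels need not be isometric.

**Theorem 1.** *For every family $\mathcal F$ and Lebesgue-almost every $a$, either $\hat a$ saturates a partition constraint or the following holds. For all sufficiently small $\varepsilon>0$ and all $K>1$, every code that realizes $(1-\varepsilon)\hat a$ has a carrier of dimension at least $(\ln(1/\varepsilon))^{1/(5n)}$. In particular, no code with finite-dimensional carriers realizes $\hat a$.*

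The *pentagon* is the family of sets $S_i=\{i,i+1\}$, $i\in\mathbb Z_5$. We write $q_i$ for $q_{S_i}$.

**Theorem 2.** *Let $q$ be in the theta body of the pentagon and let $K>1$. Then $q$ is realized by a code whose carriers are separable Hilbert spaces. Moreover, there is a constant $C=C(q,K)$ such that, for $0<\varepsilon<1/2$, the tuple $(1-\varepsilon)q$ is realized with carriers of dimension at most $(C\ln(1/\varepsilon))^C$.*

For the pentagon, an open set of directions $a$, including those near $(1,1,1,1,1)$, saturates no partition constraint. For almost all of them, the optimal number of qubits per carrier therefore has order exactly $\log\log(1/\varepsilon)$. The main text presents the two mechanisms and an explicit unrealizable tuple. The remaining proofs are in the Supplemental Material.

*A constraint on smooth families of codes*. A *configuration of dimension $D$* consists of two things:

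- a unit vector $\psi$ on $n$ carriers of dimension $D$ and an environment of dimension $D^n$;
- projectors $P_S$ on the carriers in $S$, with $P_SP_T\psi=0$ for disjoint $S,T\in\mathcal F$.

Put $u_S:=P_S\psi$ and $p_S:=\|u_S\|^2$.

A code that realizes $q$ with carriers of dimension at most $D$ gives a configuration with $p\ge q$. To see this, dilate the encoder and let $\psi$ be any encoded pure state. Its marginal on the environment has rank at most $D^n$. The recovery operations have effects $R_S^2$, and Ref. [1] proves that $R_SR_T\psi=0$ for disjoint sets. Take $P_S$ to be the support projector of $R_S$.

Fix a configuration and a certificate. The vectors $u_S\otimes z_S$ are mutually orthogonal, so
$$r:=\psi\otimes c-\sum_Sc_S\,u_S\otimes z_S\quad\text{satisfies}\quad\|r\|^2=g:=1-\sum_Sc_S^2p_S. \tag{2}$$
Thus realizable tuples lie in the theta body. For a real unit vector $y$, define
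$$r(y):=\langle c,y\rangle\psi-\sum_Sc_S\langle z_S,y\rangle u_S.$$
Then $\|r(y)\|\le\sqrt g$.

Now let the configuration depend differentiably on a parameter, with the carriers fixed. For disjoint $S$ and $T$, differentiating $u_S=P_Su_S$ gives
$$\langle u_T,\dot u_S\rangle=\langle P_Su_T,\dot u_S\rangle+\langle u_T,\dot P_SP_Tu_S\rangle=0. \tag{3}$$
Here we used $u_T=P_Tu_T$ and the fact that $\dot P_S$ acts only on $S$, so that it commutes with $P_T$.

The vector $r(z_S)$ equals $c_S(\psi-u_S)$ plus a combination of the $u_T$ with $T\cap S=\varnothing$. Differentiating $p_S=2\operatorname{Re}\langle\psi,u_S\rangle-\|u_S\|^2$ and using Eq. (3), we obtain
$$c_S\dot p_S=2\operatorname{Re}\langle\dot\psi,c_Su_S\rangle+2\operatorname{Re}\langle r(z_S),\dot u_S\rangle.$$
Multiply by $\langle z_S,y\rangle$ and sum over $S$. Since $\operatorname{Re}\langle\dot\psi,\psi\rangle=0$, the first terms sum to $-2\operatorname{Re}\langle\dot\psi,r(y)\rangle$. Maximizing over $y$ yields
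$$\Big|\sum_Sc_S\,\dot p_S\,z_S\Big|\le2\sqrt g\,\Big(\|\dot\psi\|+\sum_S\|\dot u_S\|\Big). \tag{4}$$

Staying on the boundary of the theta body forces only the component along $c$ of the vector on the left to vanish. By Eq. (4), a family of codes that saturates a certificate must make the whole vector vanish.

*Codes from graphs*. A *pentagram* is a list of unit vectors $v_1,\dots,v_5\in\mathbb R^3$ with $v_i\perp v_{i+2}$ and no two consecutive vectors orthogonal. These are the vectors of the pentagon contextuality test [13]. Consecutive vectors are not parallel either, since $v_i\parallel v_{i+1}$ would give $v_{i+1}\perp v_{i+2}$. Up to rotations and signs,
$$v_1=(1,0,0),\qquad v_2=(\sqrt\alpha,\sqrt\beta,\sqrt{1-\alpha-\beta}),\qquad v_3=(0,1,0),$$
where $\alpha,\beta>0$ and $\alpha+\beta<1$. The vectors $v_4\perp v_1,v_2$ and $v_5\perp v_2,v_3$ are then determined. Let $\pi_i$ project onto $v_i$.

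Given an encoding isometry $V$, call a logical operator $O$ *accessible on $S$* if some operator $\hat O$ on $S$ satisfies $\hat OV=VO$ and $\hat O^\dagger V=VO^\dagger$. A *pentagram code* for $(\alpha,\beta)$ is an isometry from $\mathbb C^3$ into five carriers for which each $\pi_i$ is accessible on $S_i$. Proposition 7 below turns a pentagram code into a code realizing $q_i=|\langle v_i,\phi\rangle|^2$, for any unit vector $\phi$ and any $K$. The carrier dimension grows only polynomially.

We first construct pentagram codes with $\alpha=\beta$. Let $\Gamma$ be a graph of bounded degree, possibly infinite, with a positive square-summable eigenvector:
$$\sum_{b\sim h}\mu_b=\delta\mu_h,\qquad\delta>\sqrt2.$$
Take six systems $E_1,\dots,E_6$, each with a basis of directed edges. Carriers $1$ to $4$ are $E_1,\dots,E_4$, and carrier $5$ is $E_5E_6$. On each cyclically adjacent pair $E_jE_{j+1}$, define
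$$e_j:=\sum_h|\cup_h\rangle\langle\cup_h|,\qquad|\cup_h\rangle:=\sum_{a\sim h}\sqrt{\mu_a/\mu_h}\,|ha\rangle|ah\rangle.$$
Then $e_j/\delta$ is a projector.

A noncrossing pairing $\omega$ of six points on a circle cuts the disk into four regions, which form a tree. Let $k_R$ be the number of boundary arcs of region $R$, which is its degree in the tree. Label the regions by vertices $h_R$ so that neighboring regions get adjacent vertices. Each point then determines a directed edge, from the label before it to the label after it. Let $|\omega\rangle$ be the sum of these basis states over all labelings, with amplitudes $\prod_R\mu_{h_R}^{1-k_R/2}$. Summing out the leaves of the tree one at a time gives $\langle\omega|\omega\rangle=\delta^3\sum_h\mu_h^2<\infty$.

If $\omega$ pairs $j$ with $j+1$, then $e_j|\omega\rangle=\delta|\omega\rangle$. Otherwise $e_j|\omega\rangle=|\omega'\rangle$, where $\omega'$ pairs $j$ with $j+1$ and pairs their former partners. Indeed, the matrix element $\sqrt{\mu_a\mu_b}/\mu_h$ accounts for the region labeled $a$ losing an arc, for a new region labeled $b$, and for the merger of two regions labeled $h$.

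Three of the five pairings avoid $(56)$:
$$\omega_1=(12)(36)(45),\qquad\omega_2=(23)(45)(61),\qquad\omega_3=(34)(25)(61).$$
Put $\xi_i:=(1-e_5/\delta)|\omega_i\rangle$. The projector $1-e_5/\delta$ annihilates the other two pairings and commutes with $e_1,e_2,e_3$. Hence, for $i,j\le3$,
$$e_i\xi_j=\begin{cases}\delta\,\xi_i,&i=j,\\ \xi_i,&|i-j|=1,\\0,&|i-j|=2.\end{cases}$$
Also $e_4\xi_2=(\delta-1/\delta)|\omega_2\rangle\ne0$. Since the $e_i$ are Hermitian, the $\xi_i$ have equal nonzero norms. After normalization they are the vectors $v_1,v_2,v_3$ for $\alpha=\beta=\delta^{-2}$. On their span, $e_i/\delta$ acts as $\pi_i$ for $i\le3$.

The projector onto $\ker e_4\cap\ker e_5$ acts on $S_4$. It annihilates $\xi_1$ and $\xi_2$, which lie in $\operatorname{ran}e_4+\operatorname{ran}e_5$. Let $\xi_4$ be a vector in the span orthogonal to both. Then $e_5\xi_4=0$, so $\xi_4$ is orthogonal to $|\omega_1\rangle$ and $|\omega_2\rangle$. But $e_4\xi_4$ is a combination of these two vectors, and $e_4\ge0$, so $e_4\xi_4=0$. The projector therefore acts as $\pi_4$. In the same way, the projector onto $\ker e_5\cap\ker e_6$ acts on $S_5$ as $\pi_5$. We have obtained a pentagram code for $(\delta^{-2},\delta^{-2})$.

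If $\Gamma$ is the path on four vertices, then $\delta$ is the golden ratio and all consecutive overlaps can be taken equal to $1/\delta$. The largest eigenvalue of $\sum_i\pi_i$ is then $1+2/\delta=\sqrt5$. By Proposition 7, a finite-dimensional code saturates the pentagon inequality of Ref. [1], for every $K$.

For arbitrary $\delta\ge3$, we follow Shearer [11]. Take a half-line $0,1,2,\dots$ and attach $k_h$ leaves of weight $\mu_h/\delta$ to vertex $h$. With $\mu_{-1}=0$ and $\mu_0=1$, the eigenvalue equation reads
$$\mu_{h+1}/\mu_h=\delta-\mu_{h-1}/\mu_h-k_h/\delta.$$
Choose the largest $k_h$ that keeps this ratio at least $1/2$. By induction, $0\le k_h\le\delta^2$ and the ratio is less than $5/6$. So $\mu$ is square-summable.

Cutting the graph after vertex $H$ leaves $O(\delta^2H)$ edges. Let $\delta_H$ be the Perron eigenvalue of the finite graph. The Rayleigh quotient of the restriction of $\mu$, and its pairing with the Perron vector, give
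$$\delta-(5/6)^{2H}\le\delta_H\le\delta. \tag{5}$$
Thus carriers of dimension polynomial in $H$ reach an accuracy exponentially small in $H$.

*For $n>4$, $\mathcal Q_n$ is not closed*. For $0<x\le1/9$, take the pentagram $(x,x)$ and $\phi\propto(2\sqrt{1-2x},\,2\sqrt{1-2x},\,-\sqrt x)$. The resulting tuple $q(x)$ is
$$q_1=q_3=\frac{4(1-2x)}{8-15x},\qquad q_2=\frac{9x(1-2x)}{8-15x},\qquad q_4=q_5=\frac{(2-3x)^2}{(1-x)(8-15x)}. \tag{6}$$
By Eq. (5), it is a limit of realizable tuples. Consider the certificate given by the normalizations of
$$z_1=(1,0,1),\quad z_2=(1,1,-1),\quad z_3=(0,1,1),\quad z_4=(1,0,0),\quad z_5=(0,1,0),$$
and $c=(1-x,1-x,1-2x)$. Its inequality is
$$\tfrac12(2-3x)^2(q_1+q_3)+\tfrac13q_2+(1-x)^2(q_4+q_5)\le3-8x+6x^2.$$
Substitution shows that $q(x)$ saturates it.

Let $B_D$ be the set of $x$ for which some configuration of dimension $D$ has $p\ge q(x)$. All coefficients above are positive, so such a configuration has $p=q(x)$ and $g=0$.

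Suppose that $B_D$ contains an interval. Semialgebraic choice [14] then gives a differentiable family of configurations on a subinterval, and Eq. (4) gives $\sum_ic_i\dot q_iz_i=0$. The third coordinate of this sum is a positive multiple of $(2-3x)\dot q_1-\dot q_2/3$. It is negative, because $\dot q_1<0<\dot q_2$. This is a contradiction.

The set $B_D$ is semialgebraic over $\mathbb Q$, so it is a finite set of algebraic numbers. Hence *$q(x)$ is not realizable with finite-dimensional carriers when $x$ is transcendental*. One example is $x=1/\pi^2$. Setting all other coordinates to zero shows that $\mathcal Q_n$ is not closed for any $n>4$. For $n\le4$ it is a polytope [1].

*Concluding remarks*. The tuple $q(1/\pi^2)$ obeys every closed condition that holds on $\mathcal Q_5$, including all the Lovász constraints. The obstruction to realizing it is arithmetic, and it disappears when the carriers are infinite-dimensional.

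Our lower bound holds for every family, but our matching construction covers only the pentagon. We have not determined the carrier size for other families, or the best exponent of $\ln(1/\varepsilon)$ in the dimension. The exponent in Theorem 2 is large and grows with $K$.

## Appendix A: Accessible operator lemma

The following criterion is standard [15]. The logical space is finite-dimensional, but the carriers need not be.

**Lemma 3.** *An operator $O$ is accessible on $S$ if and only if it commutes with $V^\dagger XV$ for every bounded $X$ on $S^c$. The accessible operators form a $*$-algebra, on which $O\mapsto\hat O$ can be chosen to be a $*$-homomorphism.*

*Proof.* If $O$ is accessible, then $V^\dagger XVO=V^\dagger X\hat OV=V^\dagger\hat OXV=OV^\dagger XV$.

Conversely, let $O$ be a unitary in the commutant. The map $XVw\mapsto XVOw$ preserves inner products and commutes with all operators on $S^c$. Extended by zero, it is therefore an operator on $S$. The defining formula is linear and multiplicative in $O$, and unitaries span the commutant. ∎

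For a pentagram code, $\pi_{i+2}$ and $\pi_{i-2}$ generate all operators on $v_i^\perp$. So $\pi_i$ is accessible on $S_i^c$ as well as on $S_i$.

## Supplemental Material: Proofs of Theorems 1 and 2

### The lower bound

We use effective quantifier elimination in the following form [14, Thm. 14.16]. Suppose that a subset of $\mathbb R$ is defined by a formula with two quantifier blocks of $O(m)$ variables each, involving $O(m)$ real polynomials of bounded degree. Then it is a union of at most $m^{O(m^2)}$ points and intervals.

Let $q:I\to\Theta(\mathcal F)$ be a continuous semialgebraic curve on a compact interval. For $\theta>0$, let $I_\theta$ be the set of $\tau$ at which $q$ is differentiable and $q(\tau)$ saturates a certificate with
$$\Big|\sum_Sc_S\dot q_Sz_S\Big|\ge\theta\qquad\text{and}\qquad|c_S|\ge\theta\ \text{ whenever }c_S\ne0.$$
Call $\tau$ *transversal* if it lies in some $I_\theta$.

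**Proposition 4.** *Let $B$ be the set of $\tau\in I$ for which some configuration of dimension $D$ has $p\ge(1-\varepsilon)q(\tau)$. If $D$ is large enough, depending on the curve and on $\theta$, then for all $0<\varepsilon<1$ the measure of $B\cap I_\theta$ is at most $\sqrt\varepsilon\,\exp(D^{4n+1})$.*

*Proof.* Describe a configuration by the real and imaginary parts of the entries of $\psi$ and the $P_S$. This is a point $y\in[-1,1]^m$ with $m=O(D^{2n})$. For $\tau\in B$, the admissible configurations form a compact set $A_\tau$, cut out by $O(m)$ polynomial conditions of bounded degree.

Almost every linear functional has a unique minimizer on a given compact set. By Fubini's theorem, some functional $\ell$ has a unique minimizer $y(\tau)$ on $A_\tau$ for almost every $\tau\in B$. The function $y(\tau)$ is semialgebraic, so it is defined and differentiable outside a finite set.

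Let $h$ be one of the coordinates $y_j(\tau)$ or one of the differences $h_S:=p_S(y(\tau))-q_S(\tau)$. Each level set of $h$ is contained in a set defined by an $\exists\forall$ formula of the above kind, and differs from it by finitely many points. So all but finitely many level sets have at most $M=m^{O(m^2)}$ points. By the change of variables formula, for every $\eta>0$,
$$\int_{\{|h|\le\eta\}}|\dot h|\,d\tau\le2\eta M. \tag{B1}$$

Take $\tau\in B\cap I_\theta$ and its certificate. Then $g\le\varepsilon$. The numbers $c_S^2\,(p_S-(1-\varepsilon)q_S)$ are nonnegative and sum to at most $\varepsilon$, and $c_S^2q_S\le1$. Hence $|h_S|\le\varepsilon/\theta^2$ whenever $c_S\ne0$. Equation (4) now gives
$$\theta\le\sum_S|\dot h_S|\,\mathbf 1\big[|h_S|\le\varepsilon/\theta^2\big]+2(N+1)\sqrt\varepsilon\sum_j|\dot y_j|.$$
Integrating over $B\cap I_\theta$ and applying Eq. (B1), we find
$$\theta\,|B\cap I_\theta|\le2NM\varepsilon/\theta^2+4(N+1)mM\sqrt\varepsilon.$$
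The claim follows because $\ln M=O(D^{4n}\ln D)$. ∎

*Proof of Theorem 1.* We may assume $n\ge2$. Put $\varepsilon_D:=\exp(-D^{5n})$. With $\varepsilon=\varepsilon_D$, the bounds in Proposition 4 are summable over $D$. By the Borel–Cantelli lemma, almost every transversal $\tau$ has the following property:

> (∗) For all large $D$, no configuration of dimension $D$ has $p\ge(1-\varepsilon_D)q(\tau)$.

Configurations can be padded to larger dimension. So (∗) implies that, for small enough $\varepsilon$, any code realizing $(1-\varepsilon)q(\tau)$ with carriers of dimension at most $D$ has $D^{5n}>\ln(1/\varepsilon)$. Configurations do not involve $K$, so this holds uniformly in $K$.

It remains to find transversal curves. We have $\hat a=a/\gamma(a)$, where $\gamma(a)$ is the maximum of $\sum_Sc_S^2a_S$ over certificates. The function $\gamma$ is positive, convex and semialgebraic. At almost every $a$, the map $a\mapsto\hat a$ is differentiable. Its derivative is a rank-one perturbation of a multiple of the identity, so it has rank at least $N-1$.

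Choose a certificate saturated by $\hat a$. Suppose first that the $z_S$ with $c_S\ne0$ are all parallel. Then these sets are pairwise disjoint, and $1=\sum_Sc_S^2\hat a_S\le\sum_{c_S\ne0}\hat a_S$. So $\hat a$ saturates a partition constraint.

Otherwise, the kernel of $\zeta\mapsto\sum_Sc_S\zeta_Sz_S$ has dimension at most $N-2$, so it misses some partial derivative of $\hat a$. Then $a$ is transversal for the curve obtained by varying that one coordinate of $a$. On each coordinate line, (∗) holds at almost every transversal point. All sets involved are Borel, and Fubini's theorem completes the proof. ∎

### Codes for all pentagrams

We obtain the code for $(\alpha,\beta)$ from boundedly many copies of codes for $(s_1,s_1)$ and $(s_2,s_2)$. Put
$$\kappa:=\frac{\beta}{1-\alpha}<1,\qquad\kappa':=\frac{\alpha}{1-\beta}<1.$$

Each of $m$ *cells* will receive a left label and a right label. The labels are *empty*, *full*, $k$ and $\bar k$ for $k=1,2$. Their *values* are $0$, $1$, $s_k$ and $1-s_k$, respectively. Let $a_j$ and $b_j$ be the left and right values of cell $j$.

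**Lemma 5.** *Given $\alpha,\beta>0$ with $\alpha+\beta<1$, there are integers $\nu\ge20$ and $m$ such that the following holds for $(\alpha,\beta)$ and all nearby pairs. Suppose that $s_1,s_2\in[1/21,1/9]$ and that $\nu s_1-m\alpha$ and $\nu s_2-m\beta$ are integers. Then there is a random labeling with these properties.*

1. *A cell with two nonempty labels has $(k,k)$, $(k,\bar k)$ or $(\bar k,k)$.*
2. *Always $\sum_ja_j=m\alpha$ and $\sum_jb_j=m\beta$.*
3. *$\mathbb E[b_j\mid\text{left labels}]=\kappa(1-a_j)$ and $\mathbb E[a_j\mid\text{right labels}]=\kappa'(1-b_j)$.*

*Proof.* Choose $\nu>\max(20,\,2\kappa/\kappa',\,2\kappa'/\kappa)$, then a large integer $L$, then a large $m$. To *round* a number means to replace it by a random neighboring integer with the same mean.

On the left, use $L+\nu$ labels $1$ and $L$ labels $\bar1$. On the right, use $M$ of each, where $M$ rounds $\kappa(L+\nu/2)/\kappa'$. Given $M$, let the numbers of cells labeled $(1,1)$, $(1,\bar1)$ and $(\bar1,1)$ be roundings of
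$$n_0=(\kappa'M-\kappa L)\frac{1-s_1}{s_1},\qquad n_1=\kappa'M,\qquad n_2=\kappa L.$$
Pair the remaining labels with empty ones. The number $n_0$ is positive by the choice of $\nu$, and it is bounded independently of $L$. Since $\kappa,\kappa'<1$, there are enough labels of each kind when $L$ is large.

Independently, do the same with the labels $2$ and $\bar2$, exchanging left with right and $\kappa$ with $\kappa'$. The left values now sum to $\nu s_1$ plus an integer, and the right values to $\nu s_2$ plus an integer. Add cells labeled (full, empty) and (empty, full) to obtain property 2. At most $m(\alpha+\beta)+O(1)\le m$ cells have been used. Fill up with doubly empty cells and permute all cells uniformly at random. Every inequality used holds with room to spare, so the same $\nu,L,m$ work for nearby pairs.

For property 3, note that cells with the same left label are exchangeable given the left labels, and likewise on the right. So it suffices to check totals. The left labels are independent of $M$. Given them, the expected total of $b_j$ is

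- $\mathbb E[n_0s_1+n_1(1-s_1)]=\kappa(L+\nu)(1-s_1)$ over the cells with left label $1$;
- $n_2s_1=\kappa Ls_1$ over the cells with left label $\bar1$.

The right labels determine $M$. Given them, the expected total of $a_j$ is

- $n_0s_1+n_2(1-s_1)=\kappa'M(1-s_1)$ over the cells with right label $1$;
- $n_1s_1=\kappa'Ms_1$ over the cells with right label $\bar1$.

These are the required totals. The labels $2,\bar2$ are symmetric, and full labels are immediate. The identity for empty labels follows by subtraction, since $\sum_jb_j=\kappa\sum_j(1-a_j)$ and $\sum_ja_j=\kappa'\sum_j(1-b_j)$. ∎

**Proposition 6.** *In the setting of Lemma 5, pentagram codes $V_1,V_2$ for $(s_1,s_1)$ and $(s_2,s_2)$ yield a pentagram code for $(\alpha,\beta)$. If their carriers have dimension at most $d<\infty$, the new carriers have dimension at most $(2d)^{O(m)}$.*

*Proof.* Give each cell one copy of each state $\Omega_k:=V_kv_2$, and call the five parts of a copy its *shares*. For a labeling $\eta$, distribute the shares as follows.

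- Carriers $2$ and $3$ receive all second and third shares, respectively. They also share the state $|+\rangle=m^{-1/2}\sum_j|j\rangle|j\rangle$.
- Carrier $1$ receives the left labels. From a cell with left label $k$ it receives share $1$ of $\Omega_k$. From a cell with left label $\bar k$ it receives shares $1$ and $5$.
- Carrier $4$ receives the right labels and, in the same way, share $4$ or shares $4$ and $5$.
- Carrier $5$ receives $\eta$ and all remaining shares.

By property 1, no share is claimed twice. Let $\Xi$ be the superposition of these states with amplitudes $\sqrt{\Pr(\eta)}$.

Define a projector $A_j$ according to the left label of cell $j$. It is $0$ or $1$ for an empty or full label. For label $k$, it implements $\pi_1$ on shares $1,2$ of $\Omega_k$. For label $\bar k$, it implements $1-\pi_3$ on shares $5,1,2$. Define $B_j$ likewise from the right label, using $\pi_3$ on shares $3,4$ or $1-\pi_1$ on shares $3,4,5$.

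Then $A=\sum_j|j\rangle\langle j|\otimes A_j$ acts on $S_1$ and $B=\sum_j|j\rangle\langle j|\otimes B_j$ acts on $S_3$. Let $E$ be the product of $|+\rangle\langle+|$ and the projectors implementing $\pi_2$ on every copy. It acts on $S_2$. Properties 1 and 2 give
$$AB\,\Xi=0,\qquad E\,\Xi=\Xi,\qquad EA\,\Xi=\alpha\,\Xi,\qquad EB\,\Xi=\beta\,\Xi.$$
So $A\Xi$, $\Xi$ and $B\Xi$ normalize to the vectors $v_1,v_2,v_3$ for $(\alpha,\beta)$. On their span, $A,E,B$ act as $\pi_1,\pi_2,\pi_3$.

To treat $\pi_4$, fix $\eta$ and let $X$ act on the shares held by carriers $1,2,3$. With expectations taken in the product of all the copies, we claim that
$$\langle XB_j\rangle=\frac{b_j}{1-a_j}\,\langle X(1-A_j)\rangle\qquad\text{if }a_j<1. \tag{B2}$$
This is trivial if the right label is empty or full. Three cases remain.

- *The left label is empty.* Then $X$ touches only shares $2,3$ of the relevant copy. Insert the projector that implements $\pi_2$ on shares $4,5,1$. It fixes $\Omega_k$, commutes with $X$, and maps $B_j\Omega_k$ to $b_j\Omega_k$.
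- *The labels are $(k,k)$.* Insert the projector that implements $1-\pi_4$ on shares $4,5$. It fixes $\Omega_k$ and commutes with $X$. Now use $(1-\pi_4)\pi_3v_2=\frac{s_k}{1-s_k}(1-\pi_1)v_2$.
- *The labels are $(k,\bar k)$ or $(\bar k,k)$.* Then $B_j\Omega_k=(1-A_j)\Omega_k$ and $b_j=1-a_j$.

If $a_j=1$, both $B_j$ and $1-A_j$ vanish.

The expectation on the right of Eq. (B2) depends on $\eta$ only through the left labels. Different labelings do not interfere, because carrier $5$ holds $\eta$. Averaging with property 3 therefore gives
$$\big\langle\Xi\big|\,X\,\big(B-\kappa(1-A)\big)\,\big|\Xi\big\rangle=0$$
for every $X$ on carriers $1,2,3$. Replacing $X$ by $AX$ gives the same identity with $A\Xi$ on the left.

Thus $(B-\kappa(1-A))\Xi$ is a nonzero multiple of $v_4$, and no operator on $S_4^c$ connects it to $v_1$ or $v_2$. By Lemma 3, $\pi_4$ is accessible on $S_4$. The argument for $\pi_5$ is the mirror image. ∎

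### From pentagram codes to recovery

We now attach the quantum information. As in Ref. [16], a one-time pad reduces the task to disclosing a classical key. We hide that key as the position of a code block among decoys, an idea related to port-based teleportation [17]. Here the decoys can be matched exactly.

**Proposition 7.** *Given a pentagram code, a unit vector $\phi\in\mathbb C^3$ and $K>1$, there is a code realizing $q_i=|\langle v_i,\phi\rangle|^2$. If the given carriers have dimension at most $d<\infty$, the new ones have dimension at most $(2d)^{C_K}$.*

*Proof.* Say that an isometry from $\mathbb C^3\otimes\mathbb C^K$ into five carriers has *type $J$* if two conditions hold:

- $\pi_i\otimes1$ is accessible on $S_i$ for all $i$;
- $\pi_i\otimes O$ is accessible on $S_i$ for all $O$ when $i\in J$.

Type $\mathbb Z_5$ suffices. Encode with the first factor in the state $\phi$. Use Lemma 3 to represent the operators $\pi_i\otimes|k\rangle\langle l|$ by matrix units $\hat e_{kl}$ on $S_i$. The operation $\rho\mapsto\sum_{k,l}\operatorname{tr}(\hat e_{lk}\rho)|k\rangle\langle l|$ then recovers the second factor with probability $|\langle v_i,\phi\rangle|^2$.

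Type $\{1,2\}$ is obtained in every dimension by handing the second factor to carrier $2$. We show that type $J$ in dimension $K^2$ yields type $J\cup\{b\}$ in dimension $K$, provided that $J$ contains $b+2$ or $b-2$. Adding $b=4,3,5$ in turn then completes the proof. By cyclic symmetry, take $b=1$.

Let $V$ have type $J$, with second factor $Y$ whose basis is indexed by $\mathbb Z_K^2$. The operators accessible on $\{3,4,5\}$ include all operators on $v_1^\perp\otimes Y$. So all states in that subspace have the same marginal $\sigma$ on carriers $1,2$. Fix $y_0\in Y$. Let $\rho_3$ be the marginal of $V(v_3\otimes y_0)$ on $\{5,1,2\}$, and let $\rho_4$ be the marginal of $V(v_4\otimes y_0)$ on $\{1,2,3\}$. For $i\in J\cap\{3,4\}$, the state $\rho_i$ does not depend on $y_0$.

*Step 1: hiding a key.* We encode $\mathbb C^3\otimes Y\otimes T$, where $T$ has basis $|t\rangle$, $t\in\mathbb Z_K^2$. There is one *bin* for each element of $\mathbb Z_K^2$. A bin contains:

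- two *slots*, each a copy of the systems of carriers $1$ and $2$, held by those carriers;
- a copy of the system of carrier $3$ and a bit $f$, held by carrier $3$;
- a copy of the system of carrier $5$ and a bit $f'$, held by carrier $5$.

The encoder measures $t$, applies $V$ to the first two factors, and draws $f$ uniformly and independently in each bin.

In bin $t$, it sets $f'=f$. Shares $1,2$ of the output of $V$ go into slot $f$, shares $3$ and $5$ go into their registers, and the other slot holds $\sigma$.

In every other bin, it sets $f'=1-f$. Slot $f$ and the register of carrier $3$ hold $\rho_4$. Slot $f'$ and the register of carrier $5$ hold $\rho_3$.

Carrier $4$ receives share $4$, the value $t$, and the environment of a dilation of this channel. The resulting isometry has the following properties.

(a) *Every $\pi_i\otimes O$ accessible on $S_i$ for $V$ remains accessible, acting trivially on $T$.* For $i=3,4$, carrier $4$ knows which bin to use. For $i=2$, apply the local operator to slot $f$ and the register of carrier $3$, and sum over bins. The decoys are annihilated because $v_2\perp v_4$. For $i=5$, use slot $f'$ and $v_5\perp v_3$. For $i=1$, sum over all slots; every decoy slot has marginal $\sigma$ and is annihilated.

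(b) *$\pi_1\otimes1\otimes|t\rangle\langle t|$ is accessible on $S_1$.* Sum the local operator for $\pi_1$ over the two slots of bin $t$ only.

(c) *For $i\in J\cap\{3,4\}$, $\pi_i\otimes O$ is accessible on $S_i$ for every $O$ on $Y\otimes T$.* Take $i=4$ and let the first factor be $v_4$. In every bin, including bin $t$, carriers $1,2,3$ see a uniform bit $f$, the state $\rho_4$ on slot $f$ and the register of carrier $3$, and $\sigma$ on the other slot. Their state is therefore the same for all inputs on $Y\otimes T$. Together with (a), Lemma 3 gives the claim. The case $i=3$ is symmetric.

*Step 2: the pad.* Let $W_s$, $s\in\mathbb Z_K^2$, be the Weyl operators on $\mathbb C^K$. Precede Step 1 by the isometry
$$\chi\mapsto K^{-3}\sum_{t,r_1,r_2}|s\rangle_Y\,|t\rangle_T\,|r_1\rangle\,|r_2\rangle\otimes W_s\chi,\qquad s:=t+r_1+r_2.$$
Give $r_1$ and the padded system to carrier $1$, and give $r_2$ to carrier $2$.

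By (b), $S_1$ learns $s$ whenever $\pi_1$ occurs. It can then apply $W_sOW_s^\dagger$ to the padded system. So $\pi_1\otimes O$ is accessible on $S_1$ for every $O$.

The logical operator $W_h$ is implemented by a phase depending on $s$, a shift of $Y$ by $-h$, and a shift of any one of $t,r_1,r_2$ by $-h$. For $i\in J$, the set $S_i$ can act on $Y$ in conjunction with $\pi_i$, by (a). It can also shift $t$ if $i=3,4$, by (c). It holds $r_1$ if $i=5$ and $r_2$ if $i=2$. The $W_h$ span all operators, so the new isometry has type $J\cup\{1\}$.

Each of the three extensions uses a number of copies that depends only on $K$. This gives the dimension bound. ∎

### Proof of Theorem 2

We first reduce to pentagrams. For weights $w\ge0$, the maximum of $\sum_iw_iq_i$ over the theta body equals the maximum of $\sum_{i,j}\sqrt{w_iw_j}\,Z_{ij}$ over real $Z\ge0$ with $\operatorname{tr}Z=1$ and $Z_{i,i+2}=0$ [12, Sec. 9.3]. There are six linear constraints, so some optimal $Z$ has rank $\rho$ with $\rho(\rho+1)/2\le6$ [18].

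Thus $Z$ is the Gram matrix of vectors $\zeta_i\in\mathbb R^3$. Let $v_i$ be their normalizations, with $v_i=0$ if $\zeta_i=0$. Let $\phi$ be the unit vector along $\sum_i\sqrt{w_i}\zeta_i$. By the Cauchy–Schwarz inequality, the maximum is at most $\sum_iw_i\langle v_i,\phi\rangle^2$.

The tuples $(\langle v_i,\phi\rangle^2)_i$, with each $v_i\in\mathbb R^3$ unit or zero and $v_i\perp v_{i+2}$, form a compact set. By separation, $q$ is dominated by a finite convex combination of them. Codes can be mixed by taking direct sums of their carriers, and recovery probabilities can be lowered at no cost. So it suffices to treat one such tuple.

If $v_i\perp v_{i+1}$ for some $i$, then $v_i,v_{i+1},v_{i+3}$ are mutually orthogonal, and so are the other two vectors. The tuple then satisfies $\sum_jq_j\le2$ and $q_j+q_{j+2}\le1$ for all $j$. These inequalities, with nonnegativity, describe the stable set polytope of a five-cycle [12, Sec. 9.1]. The tuple is therefore realized by placing the information in a randomly chosen carrier.

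Otherwise the $v_i$ form a pentagram $(\alpha,\beta)$. Take $\nu$ and $m$ from Lemma 5. Since $\nu\ge20$, there are $s_1,s_2\in[1/20,1/10]$ such that $\nu s_1-m\alpha$ and $\nu s_2-m\beta$ are integers. The infinite graphs with eigenvalues $s_k^{-1/2}>3$ give pentagram codes for $(s_k,s_k)$. Propositions 6 and 7 then realize the tuple exactly, with separable carriers.

Finally, cut both graphs after vertex $H$. By Eq. (5), this gives pentagram codes of carrier dimension $O(H^2)$ for parameters $s_k'=s_k+O((5/6)^{2H})$. For large $H$, Lemma 5 applies with the same $\nu$ and $m$ to
$$\alpha'=\alpha+\nu(s_1'-s_1)/m,\qquad\beta'=\beta+\nu(s_2'-s_2)/m.$$
Propositions 6 and 7 give a code whose carrier dimension is polynomial in $H$. Its recovery probabilities differ from the desired ones by $O((5/6)^{2H})$. Taking $H=O(\ln(1/\varepsilon))$ brings every positive coordinate to at least $1-\varepsilon$ times its target, which proves the theorem. ∎
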